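\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fam}[3]{\mathfrak{C}^{\mathrm{#1}}_{#2,#3}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fy}{\mathfrak{y}}

\title{A Short Proof of the Annihilation of Spurious Minima\\
in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arjevani and Field showed that one or two additional neurons turn certain
symmetric spurious minima of a two-layer ReLU network into saddles, while the
loss and most of the Hessian spectrum hardly move. We give a simpler proof,
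covering all eight of their families of critical points. The families are
obtained by minimizing the leading terms of the loss, so no gradient equations
have to be solved order by order. A single estimate of the Hessian then
reduces stability to the signature of an explicit matrix with at most three
rows. The argument also gives the exact index of every saddle. Its only
numerical input is the evaluation of elementary functions at three points,
with explicit error bounds.
\end{abstract}

\section{Introduction}

Why does a slightly wider network train so much better? A standard test case
for this question is to fit $k$ ReLU neurons to a target made of $d$
orthonormal ones. With $\varphi(s)=\max\{0,s\}$ and Gaussian inputs, the loss
is
\begin{equation}\label{eq:loss}
\cL(W)=\frac12\,\mathbb{E}_{x\sim\mathcal N(0,I_d)}
\Big(\sum_{r=1}^k\varphi(w_r\cdot x)-\sum_{j=1}^d\varphi(e_j\cdot x)\Big)^2,
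\end{equation}
where $w_1,\dots,w_k$ are the rows of the $k\times d$ matrix $W$ and
$e_1,\dots,e_d$ is the standard basis. For $k\ge d$ the global minimum is
zero. Safran and Shamir~\cite{SS} found spurious (non-global) local minima,
and observed that gradient descent meets them often when $k=d$, less often
when $k=d+1$, and not at all in their experiments with $k=d+2$. Arjevani and
Field accounted for this with the following theorem, which we reprove.

\begin{theorem}[Informal; Arjevani and Field~\cite{AF}]\label{thm:main}
There are infinite families of symmetric spurious minima of $\cL$, indexed by
all large $d$, with the following behavior as $k$ increases from $d$.
\begin{itemize}
\item The family with symmetry $S_d$ becomes a family of saddles at $k=d+1$.
Two families with symmetry $S_{d-1}$ remain minima at $k=d+1$ and become
saddles at $k=d+2$.
\item Throughout, $\Theta(d)$ Hessian eigenvalues are of order $d$ and
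$\Theta(kd)$ are of order one.
\item Each saddle has $\Theta(d)$ descent directions. They lie in the
$\Theta(d)$-dimensional isotypic component of the standard representation.
\item The order of the loss does not change.
\end{itemize}
\end{theorem}

The precise statements are Theorems~\ref{thm:families}--\ref{thm:final}
below. The first transition shows how the proof works. For the
$S_d$-symmetric family with $k=d+1$, the only eigenvalues whose sign is in
doubt converge to those of
\[
\frac1{2\pi}\begin{pmatrix}\pi/2&1\\1&\pi/2-1\end{pmatrix},
\qquad\text{namely}\qquad \frac14+\frac{-1\pm\sqrt5}{4\pi}.
\]
The term $-1$ on the diagonal is the curvature felt by the new neuron, whose
length is of order $d^{-1/2}$, and it makes the determinant negative. A short
neuron causes each of the other transitions in the same way.

We now place the argument among earlier work.

\paragraph{Minima under mild over-parameterization.}
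The minima of~\cite{SS} are certified one dimension at a time, from a small
gradient, a lower bound on the Hessian and an upper bound on third
derivatives. We use the same test, but on a limit function of at most six
variables that serves all large $d$. Safran, Yehudai and Shamir~\cite{SYS}
give conditions under which splitting a neuron turns a minimum into a saddle.
Split points are degenerate, unlike those considered here. Huang, Loureiro and
Sarao Mannelli~\cite{HLS} describe block-symmetric critical points through
summary statistics and test their stability numerically. Separating the
low-order Hermite components of the loss, as we do, is a familiar
device~\cite{GLM,ZGJ}. Zimmermann et al.~\cite{ZGBL} separate the linear
component and use mass and angle coordinates to study planar targets.

\paragraph{Symmetric families.}
The families themselves, the restriction to a fixed point space, and the use
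of the implicit function theorem with $d$ as a real parameter are due to
Arjevani and Field~\cite{AFsym,AF}. So is the analysis of the Hessian by
representation theory~\cite{AF1,AF2}. The proof in~\cite{AF}, the only earlier
one we know, substitutes up to nine Puiseux series into the gradient equations
and matches coefficients. It then expands the eigenvalues for each
representation, and uses a principal submatrix to detect descent. We keep the
last idea, and we took our scalings and approximate minimizers from the
coefficients printed there. No result of these papers is assumed. The
simplification has three sources.

\begin{itemize}
\item We expand the loss, a single scalar. In suitable coordinates every
family, including the saddles, comes from a non-degenerate \emph{minimum} of
an elementary function.
\item We estimate the Hessian once, as a quadratic form, for all eight
families. Only the leading behavior of the critical point enters.
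\item Completing a square leaves a matrix with at most three rows. Its
signature is visible from one $2\times2$ block and one diagonal entry.
\end{itemize}

Like the series arguments of~\cite{AF}, ours apply for $d\ge d_0$ with $d_0$
unspecified. We do not revisit the classification of arbitrary regular
families in \cite[Theorem~2]{AF}, which Theorem~\ref{thm:main} does not need.

\paragraph{Organization of the paper.}
Section~\ref{sec:sym} chooses coordinates, Section~\ref{sec:fam} describes the
families, Section~\ref{sec:hess} gives their spectra, and
Section~\ref{sec:over} determines their stability. The appendices contain the
remaining proofs for Sections~\ref{sec:fam} and~\ref{sec:hess}.

\section{Symmetry and the form of the loss}\label{sec:sym}

Fix $p\in\{0,1\}$ and $m\in\{0,\dots,p+1\}$, and put
\[
k=d+m,\qquad n=d-p,\qquad \eps=n^{-1/2},\qquad \hat w=w/|w|.
\]
The loss is invariant under the group $S_k\times S_d$ of row and column
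permutations. Let $\Delta S_n$ be the subgroup that permutes the first $n$
rows and columns simultaneously; for $p=1$ it is also written
$\Delta(S_{d-1}\times S_1)$. Let $T$ be its fixed point space. At a point of
$T$, invariance forces the gradient to lie in $T$ and the Hessian to preserve
$T$ and $T^\perp$. In particular, critical points of $\cL|T$ are critical
points of $\cL$.

Set
\[
u=\eps(e_1+\dots+e_n),\qquad e=p\,e_d,\qquad F=\operatorname{span}\{u,e\},
\qquad f_i=e_i-\eps u\in F^\perp\quad(i\le n).
\]
A matrix lies in $T$ exactly when its $i$th row, for $i\le n$, is a common
multiple of $f_i$ plus a common vector of $F$, and its other $m+p$ rows lie in
$F$. We call the former \emph{bulk rows}. We call the latter \emph{planar
rows} and denote them by $z_\alpha$. For a fixed sign $\sigma=\pm1$, we
describe the bulk rows by $t\in\RR$ and $y\in F$:
\begin{equation}\label{eq:bulk}
w_i=\sigma a f_i+\eps u+\eps^2y,\qquad |w_i|=\rho=1+\eps^2t,
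\end{equation}
where the second equation determines $a>0$. Thus
$t=\sum_{i\le n}(|w_i|-1)$ and $y=\sum_{i\le n}(w_i-e_i)$.

Define
\[
\kappa(\theta)=\sin\theta+\Big(\frac\pi2-\theta\Big)\cos\theta-1
\quad(0\le\theta\le\pi),\qquad \kappa_0=\kappa(0)=\frac\pi2-1,
\]
and extend $\kappa$ to an even function of period $\pi$. For vectors $w,w'$ at
angle $\theta$, the arc-cosine formula~\cite{CS} reads
\begin{equation}\label{eq:kernel}
2\pi\,\mathbb E\big[\varphi(w\cdot x)\varphi(w'\cdot x)\big]
=\frac\pi2\,w\cdot w'+|w||w'|\big(1+\kappa(\theta)\big).
\end{equation}
Hence $\cL$ is real analytic wherever the rows are nonzero and are parallel
neither to each other nor to any $e_j$.

Let $[w]$ be the point mass $|w|$ at the line $\RR w$, with $[0]=0$. We write
$\nu(h)$ for the integral of an even function $h$ on the unit sphere against a
combination $\nu$ of such masses. Extend
$\langle[w],[w']\rangle=|w||w'|\kappa(\theta)$ bilinearly and put
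$\cE(\nu)=\frac12\langle\nu,\nu\rangle$. Define $\beta,\mu,\tau,\eta$ by
\begin{equation}\label{eq:coords}
\beta=\sum_{i\le n}\big([w_i]-[e_i]\big),\quad
\mu=\sum_\alpha[z_\alpha]-[e],\quad
\eps\tau=t+\mu(1),\quad
\eps\eta=y+\sum_\alpha z_\alpha-e.
\end{equation}
Expanding the square in \eqref{eq:loss} gives the exact identity
\begin{equation}\label{eq:split}
2\pi\cL=\eps^2\Big(\frac12\tau^2+\frac\pi4|\eta|^2\Big)
+\cE(\beta)+\langle\beta,\mu\rangle+\cE(\mu).
\end{equation}
Our coordinates on $T$ are $\tau\in\RR$, $\eta\in F$ and the planar rows.

\section{Families of critical points: construction and loss}\label{sec:fam}

We use the terminology of~\cite{AF}. The function $\cL|T$ depends on the
distinct entries of $W$, at most nine in number, and on $d$. Its formula makes
sense for real $d$.

\begin{definition}
A family $W(d)\in T$, $d\ge d_0$, is \emph{regular} if $\cL$ is analytic at
each $W(d)$ and the distinct entries of $W(d)$ lie on an analytic curve of
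non-degenerate critical points of $\cL|T$. The curve must be defined for real
$d\ge d_0$, stay where $\cL|T$ is analytic, and converge as $d\to\infty$. The
family has \emph{type I} if the first $n$ diagonal entries tend to $-1$, and
\emph{type II} if they tend to $+1$.
\end{definition}

The eight families $\fam{X}{p}{m}$, where $\mathrm X$ is the type, are listed
in Table~\ref{tab:rows}. Type I has $\sigma=-1$ and type II has $\sigma=1$.
Their planar rows are either \emph{long}, of length $\Theta(1)$, or
\emph{short}, of length $\Theta(\eps)$. For $p=1$ we write
\[
v(\theta)=\sin\theta\,u-\cos\theta\,e
\]
and label the lines of $F$ by $\theta\in(-\pi/2,\pi/2]$, so that $\RR e$ has
label $0$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Family & Long rows & Short rows & $(\lambda,\,C,\,\delta)$\\
\midrule
$\fam{I}{0}{m}$, $m=0,1$ & none & $\eps Ru$ if $m=1$ & $(0,\,0,\,\eps)$\\[3pt]
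$\fam{I}{1}{0}$ & $-(1+\eps A)\,v(\eps B)$ & none & $(0,\,0,\,\eps)$\\[3pt]
$\fam{II}{1}{m}$, $m=0,1,2$ & $(1+\eps A)\,v(\eps B)$
 & $\eps R_jv(\theta_j)$, $1\le j\le m$ & $(1,\,0,\,\eps)$\\[3pt]
$\fam{I}{1}{m}$, $m=1,2$ & $\pm\lambda_\pm(1+\eps A+\eps C)\,v(\phi_\pm)$
 & $\eps R_jv(\theta_j)$, $1\le j<m$
 & $\big(\lambda_+,\,\frac{g^2}{2\lambda_+\lambda_-},\,\sqrt\eps\big)$\\
\bottomrule
\end{tabular}
\caption{Coordinates for the planar rows. The last column defines
$\lambda,C,\delta$. In the last line there are two long rows, with
$\lambda_++\lambda_-=1$ and $\phi_\pm=\eps B\pm\delta g/\lambda_\pm$, where
$g,\lambda_\pm>0$.}\label{tab:rows}
\end{table}

These are rescaled polar coordinates. Together with $\tau,\eta$ they form a
local chart of $T$ for each small $\eps>0$.

Let $\mu_0$ be $\mu$ with the short rows removed. If $p=1$ and $h(\theta)$ is
analytic near $0$, Taylor's formula gives
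\begin{equation}\label{eq:mu0}
\mu_0(h)=\eps\big(Ah(0)+Bh'(0)+C(h+h'')(0)\big)+O(\eps\delta).
\end{equation}
If $p=0$ then $\mu_0=0$. Together with \eqref{eq:coords}, this shows that in
every case
\begin{equation}\label{eq:sizes}
\mu(h)=O(\eps)\ \text{ for analytic }h,\qquad t=O(\eps),\qquad
y=2\lambda e+O(\delta).
\end{equation}

The last two lines of Table~\ref{tab:rows} are governed by one function of
$A,B$ and the $R_j,\theta_j$:
\begin{equation}\label{eq:G}
\begin{split}
G_{\lambda,C}={}&\frac{\kappa_0}2A^2+\frac\pi4B^2-CA-2\lambda B
+\frac12\sum_{i,j}R_iR_j\kappa(\theta_i-\theta_j)\\
&+\sum_jR_j\big(A\kappa(\theta_j)-B\kappa'(\theta_j)
-\lambda\sin2\theta_j-C\big).
\end{split}
\end{equation}
Without short rows it is a positive definite quadratic, with minimum at
$(A,B)=(C/\kappa_0,4\lambda/\pi)$. The other three cases are as follows.

\begin{lemma}\label{lem:G}
The function $G_{\lambda,C}$ has a non-degenerate local minimum within
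$10^{-6}$ of each of these points:
\[
\begin{array}{c|rrr}
 &\fam{II}{1}{1}&\fam{II}{1}{2}&\fam{I}{1}{2}\\[2pt]
(\lambda,C)&(1,0)&(1,0)&(1/2,\kappa_0)\\ \hline
A&-1.0920365644&-1.2439680023&0.5476368431\\
B&0.6967111008&0.6724998181&0.1501785053\\
R_1&1.6643244434&1.3661390677&1.5288382934\\
\theta_1&0.5841641351&0.6146060556&0.9612084940\\
R_2&&0.4526576986&\\
\theta_2&&0.3524802257&
\end{array}
\]
\end{lemma}

\begin{theorem}\label{thm:families}
In each of the eight cases of Table~\ref{tab:rows} there is a regular family
$\fam{X}{p}{m}$, with isotropy $\Delta S_n$, consisting of non-degenerate
local minima of $\cL|T$. Its coordinates are convergent power series in
$\delta$. As $d\to\infty$ we have $\tau\to0$, and:
\begin{itemize}
\item $R\to2$ for $\fam{I}{0}{1}$, and $(A,B)\to(0,-4\kappa_0/\pi)$ for
$\fam{I}{1}{0}$;
\item $(\lambda,g,C)\to(1/2,\sqrt{\kappa_0/2},\kappa_0)$ for $\fam{I}{1}{1}$
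and $\fam{I}{1}{2}$;
\item in the last two lines of the table, $(A,B,R_j,\theta_j)$ tends to the
minimum of $G_{\lambda,C}$ given above.
\end{itemize}
The loss is
\[
\frac12-\frac1\pi-\frac4{3\pi}d^{-1/2}+O(d^{-3/4})\quad\text{for type I},
\qquad \ell_m d^{-1}+O(d^{-3/2})\quad\text{for type II},
\]
where $\ell_0=\frac12-\frac2{\pi^2}=0.2973\ldots$, $\ell_1=0.2672\ldots$ and
$\ell_2=0.2671\ldots$.
\end{theorem}

Both results are proved in Appendix~\ref{app:fam}.

\begin{rem}
These are the families of~\cite{AF}. In the notation of Appendix~A of that
paper, the type II coefficients $(a_2,b_1)$ are $(B,-A)$, while $(g_2,h_1)$
and $(p_2,q_1)$ are $R_j(\sin\theta_j,-\cos\theta_j)$ for $j=1,2$. For type I,
$g_3=g$ and $(a_4,b_1)=R_1(\sin\theta_1,-\cos\theta_1)$. The constants
$\ell_m$ appear in \cite[Example~2]{AF} with the decimal point displaced by
one position.
\end{rem}

\section{Hessian spectrum}\label{sec:hess}

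From now on $W$ belongs to one of the eight families. To each planar row we
attach the number
\begin{equation}\label{eq:D}
D_\alpha=\frac1{|z_\alpha|}\Big(t-\eps(u\cdot\hat z_\alpha)(y\cdot\hat z_\alpha)
+\mu\big(\sin\angle(z_\alpha,\cdot)\big)\Big).
\end{equation}
It measures the curvature that the fitting error contributes when $z_\alpha$
moves out of $F$.

\begin{lemma}\label{lem:D}
Long rows have $D_\alpha=O(\eps)$. The short row of $\fam{I}{0}{1}$ has
$D\to-1$. For the other short rows, $D_j$ converges, and to three decimals the
limits are
\[
\fam{II}{1}{1}:\ -0.502,\qquad \fam{II}{1}{2}:\ -0.572,\ -1.399,\qquad
\fam{I}{1}{2}:\ -1.187.
\]
\end{lemma}

\begin{proof}
If a long row has label $\phi$, then the support of $\mu_0$ lies on one side
of $\phi$. On that support $|\sin(\theta-\phi)|$ agrees with an analytic
function, so \eqref{eq:mu0} and \eqref{eq:sizes} give $D_\alpha=O(\eps)$. For
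$\fam{I}{0}{1}$ we have $t/\eps=\tau-R$ and $\tau,y\to0$, so $D\to-1$. In the
other cases, apply \eqref{eq:mu0} to $h=1$ and to
$h(\theta)=\sin(\theta_j-\theta)$. This gives
\[
R_jD_j=\lambda\sin2\theta_j-C-A(1-\sin\theta_j)-B\cos\theta_j
-\sum_iR_i\big(1-|\sin(\theta_i-\theta_j)|\big)+o(1).
\]
Now insert the values from Lemma~\ref{lem:G}.
\end{proof}

Define a quadratic form on $F\times\RR^{m+p}$, a space of dimension at most
five, by
\begin{equation}\label{eq:M}
M(V,\xi)=\frac\pi2|V|^2+2\sum_\alpha\xi_\alpha\,V\cdot\hat z_\alpha
+\sum_{\alpha,\alpha'}\Big(\frac\pi2-\angle(z_\alpha,z_{\alpha'})\Big)
\xi_\alpha\xi_{\alpha'}+\sum_\alpha D_\alpha\xi_\alpha^2.
\end{equation}

To name the eigenspaces we recall two textbook decompositions into
inequivalent irreducible representations of $S_n$, $n\ge4$~\cite{FH}:
\[
\RR^n=\mathfrak t+\fs,\qquad \RR^{n\times n}=2\mathfrak t+3\fs+\fx+\fy.
\]
Here $\mathfrak t$ is trivial and $\fs$ is the standard representation, of
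dimension $n-1$. Among matrices with zero row sums, $\fx$ consists of the
skew-symmetric ones and $\fy$ of the symmetric ones with zero diagonal. It
follows that $T^\perp=(m+2p+3)\fs+\fx+\fy$. By Schur's lemma the Hessian
preserves these three summands and is scalar on $\fx$ and on $\fy$.

\begin{theorem}\label{thm:spectrum}
Along each of the eight families, the eigenvalues of $\nabla^2\cL$ on
$T^\perp$ are the following, up to $O(d^{-1/2})$.
\begin{itemize}
\item On $\fx$: $\frac14-\frac1{2\pi}$, with multiplicity $(n-1)(n-2)/2$.
\item On $\fy$: $\frac14+\frac1{2\pi}$, with multiplicity $n(n-3)/2$.
\item On $(m+2p+3)\fs$: $\frac{k+1}4$, $\frac14-\frac1{2\pi}$ and the
eigenvalues of $M/2\pi$, each repeated $n-1$ times.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:hess}. The first two items give
\cite[Theorem~3]{AF}, with the error $O(d^{-1/4})$ improved to $O(d^{-1/2})$.
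Since $M$ is bounded and $\dim T\le9$, there are $d+O(1)$ eigenvalues of order
$d$ and $kd-\Theta(d)$ of order one.

\section{Over-parameterization}\label{sec:over}

The Hessian is positive definite on $T$ by Theorem~\ref{thm:families}, so only
$M$ can produce descent. Completing the square gives
\[
M(V,\xi)=\frac\pi2\Big|V+\frac2\pi\sum_\alpha\xi_\alpha\hat z_\alpha\Big|^2
+\xi^\top N\xi,\qquad
N=\big[q(\angle(z_\alpha,z_{\alpha'}))\big]+\operatorname{diag}(D_\alpha),
\]
where
\[
q(\theta)=\frac\pi2-\theta-\frac2\pi\cos\theta,\qquad q_0=q(0)=0.934\ldots.
\]
We list the long rows first. The change of variables just made and its inverse
are bounded uniformly in $d$. The min--max principle and
Theorem~\ref{thm:spectrum} therefore give two tests for large $d$, in which
$c,c'$ denote positive constants.
\begin{itemize}
\item[A.] If $N\succeq c\sqrt\eps\,I$, then the Hessian is positive definite.
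\item[B.] Suppose that this bound holds once the last row and column of $N$
are deleted, and that the last diagonal entry has a negative limit. Then $M$
has one eigenvalue below $-c'$ and all others above $c'\sqrt\eps$. Hence the
Hessian is nonsingular, with exactly $n-1$ negative eigenvalues.
\end{itemize}
In case B the negative eigenspace is an invariant subspace of $(m+2p+3)\fs$ of
dimension $n-1$, so it is a copy of $\fs$.

\subsection{Isotropy $\Delta S_d$}

For $m=0$ the matrix $N$ is empty and test A applies. For $m=1$ it is a single
number, which tends to $q_0-1<0$, and test B applies.

\subsection{Isotropy $\Delta(S_{d-1}\times S_1)$}

For $m=0$ and either type, $N\to q_0>0$ and test A applies. Let $m\ge1$, and
consider the leading $2\times2$ block of $N$.

For type II this block tends to
\[
\begin{pmatrix}q_0&q(\theta_1)\\q(\theta_1)&q_0+\lim D_1\end{pmatrix}.
\]
For both $m=1$ and $m=2$, Lemmas~\ref{lem:G} and~\ref{lem:D} give
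$0<q(\theta_1)<0.46$ and $q_0+\lim D_1>0.35$. Since $0.93\cdot0.35>0.46^2$,
the limit is positive definite.

For type I the two long rows meet at angle $\pi-\psi$, where
$\psi=\sqrt\eps\,g/(\lambda_+\lambda_-)$. Since
$q(\pi-\psi)=-q_0+\psi+O(\eps)$, the block is
\[
\begin{pmatrix}q_0&\psi-q_0\\\psi-q_0&q_0\end{pmatrix}+O(\eps).
\]
Its eigenvalues are $\psi+O(\eps)$ and $2q_0-\psi+O(\eps)$, and both are at
least $c\sqrt\eps$.

If $m=1$, the block is all of $N$ and test A applies. If $m=2$, the last
diagonal entry of $N$ has limit below $q_0-1.18<0$ for both types, by
Lemma~\ref{lem:D}, and test B applies. The loss is positive in every case, so
the minima are spurious. We have proved the following.

\begin{theorem}\label{thm:final}
For all sufficiently large $d$:
\begin{itemize}
\item $\fam{I}{0}{0}$ consists of non-degenerate spurious minima, and
$\fam{I}{0}{1}$ of non-degenerate saddles with exactly $d-1$ negative
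eigenvalues.
\item For $\mathrm X\in\{\mathrm I,\mathrm{II}\}$, the families
$\fam{X}{1}{0}$ and $\fam{X}{1}{1}$ consist of non-degenerate spurious minima,
and $\fam{X}{1}{2}$ of non-degenerate saddles with exactly $d-2$ negative
eigenvalues.
\end{itemize}
At each saddle the negative eigenspace is a copy of the standard
representation.
\end{theorem}

This contains \cite[Theorem~4]{AF}, where $d-2$ is given as a lower bound.
With Theorems~\ref{thm:families} and~\ref{thm:spectrum}, it proves
Theorem~\ref{thm:main}.

\section*{Concluding comments}

All three transitions have the same cause. Within the fixed point space, the
last neuron added settles into a stable position at length $\Theta(d^{-1/2})$.
The numerator in \eqref{eq:D} is negative and of the same order, so this
neuron feels a negative curvature of order one in the directions orthogonal to
$F$. Among the eight families, the saddles are exactly those in which some
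$D_\alpha$ falls below $-q_0=\frac2\pi-\frac\pi2$.

All the critical points above are non-degenerate, and near them the loss is
analytic in both $W$ and the target weights. For fixed $d$ they therefore
persist, with the same index, under small perturbations of the target that
need not respect any symmetry. This is the robustness noted in~\cite{AF}.

\appendix

\section{Proofs for Section~\ref{sec:fam}}\label{app:fam}

In this appendix $O(\eps^j)$ means $\eps^j$ times a function that is real
analytic in $\eps$ and the other variables, up to and including $\eps=0$. Once
the coordinates of Table~\ref{tab:rows} are substituted, analyticity is in
$\delta$. Error terms can therefore be differentiated. Equations
\eqref{eq:mu0} and \eqref{eq:sizes} hold in this sense.

We use two expansions of the kernel:
\begin{equation}\label{eq:taylor}
\kappa(\theta)=\tfrac12\cos^2\theta+O(\cos^4\theta)\quad(\theta\to\tfrac\pi2),
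\qquad
\kappa(\theta)=\tfrac\pi2\cos\theta-1+\tfrac13|\theta|^3+O(|\theta|^5)
\quad(\theta\to0).
\end{equation}
Every small angle below has a fixed sign near the limit point, so the absolute
values do not affect analyticity. If the lines of $w$ and of a unit vector $v$
meet at a small angle $\gamma\ge0$, the second expansion gives
\begin{equation}\label{eq:pair}
\cE\big([w]-[v]\big)=\frac{\kappa_0}2(|w|-1)^2
+|w|\Big(\frac\pi4\gamma^2-\frac13\gamma^3+O(\gamma^4)\Big).
\end{equation}

\subsection{The bulk rows}

\begin{lemma}\label{lem:bulk}
Regard $\eps,t,y$ as independent variables. For a unit vector $v\in F$,
\[
\langle\beta,[v]\rangle=\eps(u\cdot v)(y\cdot v)+O(\eps^2).
\]
Moreover,
\[
\cE(\beta)=
\begin{cases}
\pi-2-\frac83\eps+2\kappa_0\eps\,u\cdot y+O(\eps^2),&\sigma=-1,\\[2pt]
\eps^2\big(\frac{\kappa_0}2t^2+\frac\pi4|y|^2+\frac12(u\cdot y)^2\big)
+O(\eps^3),&\sigma=1,\ y\ne0.
\end{cases}
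\]
\end{lemma}

\begin{proof}
From $\rho^2=a^2(1-\eps^2)+\eps^2|u+\eps y|^2$ we get $a=1+O(\eps^2)$. Hence,
for distinct $i,j\le n$,
\begin{equation}\label{eq:products}
\begin{gathered}
w_i\cdot v=\eps(u+\eps y)\cdot v,\qquad e_i\cdot v=\eps\,u\cdot v,\\
w_i\cdot w_j=2\eps^3u\cdot y+O(\eps^4),\qquad
w_i\cdot e_j=\eps^2(1-\sigma+\eps\,u\cdot y)+O(\eps^4).
\end{gathered}
\end{equation}
The first expansion in \eqref{eq:taylor} now gives the formula for
$\langle\beta,[v]\rangle$. It also shows that the pairs $i\ne j$ contribute
\[
\frac{n(n-1)}2\Big(\langle[w_1],[w_2]\rangle-2\langle[w_1],[e_2]\rangle\Big)=
\begin{cases}
-2-2\eps\,u\cdot y+O(\eps^2),&\sigma=-1,\\
\frac12\eps^2(u\cdot y)^2+O(\eps^3),&\sigma=1
\end{cases}
\]
to $\cE(\beta)$. The rest of $\cE(\beta)$ is $n\,\cE([w_1]-[e_1])$. The angle
$\gamma$ between the lines of $w_1$ and $e_1$ satisfies
\[
\rho^2\sin^2\gamma=(n-1)(w_1\cdot e_2)^2+\eps^4(y\cdot e)^2.
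\]
If $\sigma=-1$, then $\gamma=2\eps+\eps^2u\cdot y+O(\eps^3)$, and by
\eqref{eq:pair} the rest is $\pi+\pi\eps\,u\cdot y-\frac83\eps+O(\eps^2)$.
If $\sigma=1$, then $\gamma=\eps^2|y|+O(\eps^3)$, and the rest is
$\eps^2(\frac{\kappa_0}2t^2+\frac\pi4|y|^2)+O(\eps^3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:families}}

We need the implicit function theorem in the following form. The variable $x'$
may be absent.

\begin{lemma}\label{lem:ift}
Let $U=U_1(x)+\delta U_2(x,x')+O(\delta^2)$ be analytic. Suppose that $x_0$ is
a non-degenerate local minimum of $U_1$, and $x_0'$ is one of
$U_2(x_0,\cdot)$. Then, for small $\delta>0$, $U$ has a non-degenerate local
minimum that extends analytically to $\delta=0$ with value $(x_0,x_0')$.
\end{lemma}

\begin{proof}
The map $(\nabla_xU,\delta^{-1}\nabla_{x'}U)$ is analytic at $\delta=0$. There
it vanishes at $(x_0,x_0')$, with an invertible block triangular Jacobian.
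This gives the curve of critical points. Along it, the Hessian of $U$ has
diagonal blocks $\nabla^2U_1+O(\delta)$ and
$\delta\nabla_{x'}^2U_2+O(\delta^2)$, and off-diagonal blocks $O(\delta)$. The
first block and its Schur complement are positive definite.
\end{proof}

Put $c_\eps=\pi-2-\frac83\eps$ for type I and $c_\eps=0$ for type II, and let
\[
J(\tau,\eta)=\frac12\tau^2+\frac\pi4|\eta|^2+(1-\sigma)\kappa_0\,u\cdot\eta.
\]
This quadratic has a non-degenerate minimum, at which $\tau=0$. We expand
\eqref{eq:split}, writing $\equiv$ for equality modulo $O(\eps^2\delta)$.

By \eqref{eq:sizes}, the remainder in the first formula of
Lemma~\ref{lem:bulk} contributes only $O(\eps^3)$ to
$\langle\beta,\mu\rangle$. The remainder in $\cE(\beta)$ for type I is
$\equiv\eps^2b(\lambda)$ for some analytic function $b$, again by
\eqref{eq:sizes}. We will not need its value. If $p=0$, then
$\langle\beta,\mu\rangle\equiv0$. If $p=1$, then
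$(u\cdot v(\theta))(2e\cdot v(\theta))=-\sin2\theta$, and
$\kappa+\kappa''=2\sin\theta-1$ on $(0,\pi)$. So \eqref{eq:mu0} gives
\begin{equation}\label{eq:cross}
\begin{aligned}
\langle\beta,\mu\rangle&\equiv
-\eps^2\lambda\Big(2B+\sum_jR_j\sin2\theta_j\Big),\\
\cE(\mu)-\cE(\mu_0)&\equiv\eps^2\sum_jR_j
\big(A\kappa(\theta_j)-B\kappa'(\theta_j)+C(2\sin\theta_j-1)\big)
+\frac{\eps^2}2\sum_{i,j}R_iR_j\kappa(\theta_i-\theta_j).
\end{aligned}
\end{equation}

\paragraph{No long row.}
Here $u\cdot y=\eps(u\cdot\eta-R)$ and $\cE(\mu)=\frac12\kappa_0\eps^2R^2$,
with $R$ omitted if $m=0$. Thus
\[
2\pi\cL-c_\eps\equiv\eps^2\Big(b(0)+J+\frac{\kappa_0}2R^2-2\kappa_0R\Big).
\]

\paragraph{One long row.}
For $B\neq0$, \eqref{eq:pair} gives
$\cE(\mu_0)\equiv\eps^2(\frac{\kappa_0}2A^2+\frac\pi4B^2)$. For
$\fam{I}{1}{0}$ we have $u\cdot y=\eps(u\cdot\eta+B)+O(\eps^2)$. For type II,
Lemma~\ref{lem:bulk} and \eqref{eq:sizes} give $\cE(\beta)\equiv\pi\eps^2$.
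Thus
\[
2\pi\cL-c_\eps\equiv
\begin{cases}
\eps^2\big(b(0)+J+\frac{\kappa_0}2A^2+\frac\pi4B^2+2\kappa_0B\big)
&\text{for }\fam{I}{1}{0},\\[2pt]
\eps^2\big(\pi+J+G_{1,0}\big)&\text{for }\fam{II}{1}{m}.
\end{cases}
\]
In all six cases so far, the coefficient of $\eps^2$ has a non-degenerate
local minimum at the point named in the theorem. Apply Lemma~\ref{lem:ift},
without $x'$, to $\eps^{-2}(2\pi\cL-c_\eps)$.

\paragraph{Two long rows.}
Now $\eps=\delta^2$. The second expansion in \eqref{eq:taylor}, followed by
\eqref{eq:mu0}, gives
\begin{align*}
\cE(\mu_0)&\equiv\frac\pi4\big(\mu_0(\cos)^2+\mu_0(\sin)^2\big)
-\frac12\mu_0(1)^2
+\frac13\big(\lambda_+\lambda_-(\phi_+-\phi_-)^3
-\lambda_+\phi_+^3+\lambda_-\phi_-^3\big)\\
&\equiv\frac{2g^3}{3\lambda_+\lambda_-}\,\delta^3
+\eps^2\Big(\frac\pi4(A^2+B^2)-\frac12(A+C)^2+2(\lambda_+-\lambda_-)BC\Big).
\end{align*}
Put $S=(\lambda_+-\lambda_-)B+\sum_jR_j\sin\theta_j$. By \eqref{eq:coords},
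\[
u\cdot y=-2g\delta+\eps(u\cdot\eta-S)+O(\delta^3).
\]
Adding the terms of \eqref{eq:split}, we obtain
$2\pi\cL-c_\eps\equiv\delta^3U_1+\delta^4U_2$, where
\[
U_1=\frac{2g^3}{3\lambda(1-\lambda)}-4\kappa_0g,\qquad
U_2=J+G_{\lambda,C}+2(C-\kappa_0)S+b(\lambda)-\frac12C^2.
\]
The function $U_1$ has a non-degenerate minimum at $\lambda=\frac12$,
$g=\sqrt{\kappa_0/2}$. There $C=\kappa_0$, so $U_2$ reduces to
$J+G_{1/2,\kappa_0}$ plus a constant. Apply Lemma~\ref{lem:ift}, with
$x=(\lambda,g)$, to $\delta^{-3}(2\pi\cL-c_\eps)$.

\paragraph{Regularity, isotropy and loss.}
The expansions hold for real $n$, and $\delta=n^{-1/2}$ or $n^{-1/4}$. They
therefore yield analytic, convergent curves of non-degenerate critical points.
No row is zero, and none is parallel to another row or to an $e_j$. For bulk
rows this follows from \eqref{eq:products} and $\gamma>0$. For planar rows
with $p=1$, the labels are distinct and nonzero. The families are thus
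regular.

Since the rows are distinct, a symmetry of $W$ is determined by its column
permutation. If $p=1$, that permutation fixes the last column: this column has
an entry tending to $-\sigma$ or $\pm\frac12$, whereas all entries of the
other columns tend to $0$ or $\sigma$. So the isotropy is exactly
$\Delta S_n$.

The type I loss is $c_\eps/2\pi+O(\eps^{3/2})$. For type II,
$\ell_m=(\pi+G_{1,0})/2\pi$, evaluated at the minimum. As $G_{1,0}$ is
quadratic in $(A,B,R_j)$, its critical value is half of its linear part,
namely $-B-\frac12\sum_jR_j\sin2\theta_j$. This equals $-4/\pi$,
$-1.4623\ldots$ and $-1.4627\ldots$ for $m=0,1,2$. \qed

\subsection{Proof of Lemma~\ref{lem:G}}

Write $G=G_{\lambda,C}$ and $\omega=\frac\pi2-\theta$. On $(0,\pi)$,
\[
\kappa'=-\omega\sin\theta,\quad \kappa''=\sin\theta-\omega\cos\theta,\quad
\kappa'''=2\cos\theta+\omega\sin\theta,\quad
\kappa''''=\omega\cos\theta-3\sin\theta.
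\]

\emph{Gradient.} With
$\Phi(\theta)=A\kappa(\theta)-B\kappa'(\theta)-\lambda\sin2\theta-C
+\sum_iR_i\kappa(\theta-\theta_i)$, we have
\begin{gather*}
\partial_AG=\kappa_0A-C+\sum_jR_j\kappa(\theta_j),\qquad
\partial_BG=\frac\pi2B-2\lambda-\sum_jR_j\kappa'(\theta_j),\\
\partial_{R_j}G=\Phi(\theta_j),\qquad
\partial_{\theta_j}G=R_j\Phi'(\theta_j).
\end{gather*}
Substitution gives $|\nabla G|<3\cdot10^{-10}$ at each of the three points.

\emph{Hessian.} Order the variables as $A,B,R_1,\theta_1,R_2,\theta_2$.
Rounded to four decimals, the Hessians at the points for $\fam{II}{1}{1}$ and
$\fam{I}{1}{2}$ are
\[
\begin{pmatrix}
.5708&0&.3745&-.9056\\
0&1.5708&.5441&.4519\\
.3745&.5441&.5708&0\\
-.9056&.4519&0&4.0534
\end{pmatrix},\qquad
\begin{pmatrix}
.5708&0&.1689&-.7641\\
0&1.5708&.4998&-.7199\\
.1689&.4998&.5708&0\\
-.7641&-.7199&0&2.8872
\end{pmatrix},
\]
and the Hessian at the point for $\fam{II}{1}{2}$ is
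\[
\begin{pmatrix}
.5708&0&.3578&-.7533&.4886&-.1904\\
0&1.5708&.5514&.2795&.4206&.3613\\
.3578&.5514&.5708&0&.5231&.1535\\
-.7533&.2795&0&2.8673&-.4633&.6214\\
.4886&.4206&.5231&-.4633&.5708&0\\
-.1904&.3613&.1535&.6214&0&.3019
\end{pmatrix}.
\]
Subtract $0.0013\,I$ from each displayed matrix and perform Gaussian
elimination. The first two pivots are $0.5695$ and $1.5695$. The remaining
ones are, approximately and in the same order,
\[
(0.135,\ 1.05),\qquad(0.360,\ 0.954),\qquad(0.151,\ 0.888,\ 0.00235,\ 0.00266).
\]
All are positive. Rounding changes a matrix by at most $3\cdot10^{-4}$ in
operator norm, so $\nabla^2G\succeq10^{-3}I$ at the three points.

\emph{Third derivatives.} Consider the ball of radius $10^{-6}$ about one of
the points. There $|A|,|B|,R_j<2$. The angles $\theta_j$ and
$\theta_1-\theta_2$ lie in $(0,1)$, where $\kappa',\dots,\kappa''''$ are
bounded by $3$. Differentiate in any three unit directions. By the product
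rule:
\begin{itemize}
\item each term $AR_j\kappa(\theta_j)$ or $BR_j\kappa'(\theta_j)$ contributes
at most $3(4+12+6)=66$;
\item $R_1R_2\kappa(\theta_1-\theta_2)$ contributes at most
$3(8\sqrt2+24+6\sqrt2)<132$;
\item each term $\lambda R_j\sin2\theta_j$ contributes at most $16+12=28$.
\end{itemize}
The other terms have degree at most two, so the total is below $500$.

Consequently $\nabla^2G\succeq5\cdot10^{-4}I$ on the ball. On its boundary the
outward derivative of $G$ is at least $5\cdot10^{-10}-3\cdot10^{-10}>0$. The
minimum of $G$ over the ball is therefore interior and non-degenerate. \qed

\section{Proof of Theorem~\ref{thm:spectrum}}\label{app:hess}

Here $O(\cdot)$ denotes a bound uniform in $d$, and $\|\cdot\|$ is the
Frobenius norm. Let $H=2\pi\nabla^2\cL(W)$. For a pair of vectors, write $c$
and $s$ for the cosine and sine of their angle. The gradient in $w$ of the
last term of \eqref{eq:kernel} is $|w'|(s\,\hat w+\arcsin(c)\,\hat w')$, and
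for $w'=w$ that term equals $\frac\pi2|w|^2$. Differentiating once more gives
the usual formula for the Hessian (compare~\cite{SS}). For a matrix $X$ with
rows $X_r$ and $\Sigma=\sum_rX_r$,
\[
H[X]=\frac\pi2|\Sigma|^2+\frac\pi2\|X\|^2+\sum_{r\ne r'}P_{rr'}+\sum_rQ_r,
\]
where
\begin{align*}
P_{rr'}&=\arcsin(c)\,X_r\cdot X_{r'}
+\frac{\big(X_r\cdot(\hat w_r-c\hat w_{r'})\big)(X_{r'}\cdot\hat w_{r'})
+\big(X_r\cdot(\hat w_{r'}-c\hat w_r)\big)(X_{r'}\cdot\hat w_r)}{s},\\
Q_r&=\frac1{|w_r|}\sum_{w'}\pm|w'|
\Big(s|X_r'|^2+\frac{(X_r'\cdot\hat w')^2}s\Big).
\end{align*}
In $Q_r$, the vector $X_r'$ is the component of $X_r$ orthogonal to $w_r$. The
sum runs over the other rows of $W$, with sign $+$, and over $e_1,\dots,e_d$,
with sign $-$.

Let $X\in T^\perp$. Denote its bulk rows by $X_i$ and its other rows by
$Y_\alpha$. Orthogonality to $T$ means that
\[
Y_\alpha\perp F,\qquad \sum_iX_i\perp F,\qquad \sum_iX_i\cdot f_i=0.
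\]
In particular $\sum_iX_i\cdot\hat w_i=0$. The vectors $o_i=\sigma f_i+\eps u$
form an orthonormal basis of $\operatorname{span}\{e_1,\dots,e_n\}$. By
\eqref{eq:bulk} we have $\hat w_i-o_i=O(\eps^2)$, and so
\begin{equation}\label{eq:frame}
\sum_i|\hat w_i-o_i|^2=O(\eps^2).
\end{equation}
Put $x_{ij}=X_i\cdot o_j$.

\subsection{Estimating the quadratic form}

\emph{Two bulk rows.} Here $c=O(\eps^3)$ by \eqref{eq:products}, and
$\sum_{i,j}|X_i||X_j|\le n\|X\|^2$. Setting $c=0$ therefore costs
$O(\eps)\|X\|^2$. Using $\sum_iX_i\cdot\hat w_i=0$ and \eqref{eq:frame}, we
get
\[
\sum_{i\ne j}P_{ij}=\sum_{i,j}x_{ij}x_{ji}-2\sum_ix_{ii}^2+O(\eps)\|X\|^2.
\]

\emph{A bulk row and a planar row.} Here $c=O(\eps)$ does not depend on $i$,
and $Y_\alpha\cdot\hat z_\alpha=0$. Since
$\sum_iX_i=\Sigma-\sum_\alpha Y_\alpha$, the Cauchy--Schwarz inequality and
\eqref{eq:frame} give
\[
\sum_iP_{i\alpha}=\sum_i(X_i\cdot\hat z_\alpha)(Y_\alpha\cdot o_i)
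+O(\eps)\big(\|X\|^2+|\Sigma||Y_\alpha|\big).
\]

\emph{Two planar rows.} We have exactly
$P_{\alpha\alpha'}=\big(\frac\pi2-\angle(z_\alpha,z_{\alpha'})\big)
Y_\alpha\cdot Y_{\alpha'}$.

\emph{The term $Q_i$ of a bulk row.} The summand $w'=e_i$ has size at most
$2s|X_i|^2$, where $s=\sin\gamma=O(\eps)$. For $w_j,e_j$ with $j\ne i$,
$j\le n$, we have $s=1+O(\eps^4)$. For the at most four vectors in $F$ we have
$s=1+O(\eps^2)$. Hence
\[
\rho\,Q_i=(\beta+\mu)(h)+O(\eps)|X_i|^2,\qquad
h(v)=|X_i'|^2+(X_i'\cdot v)^2,
\]
where we have included the part $[w_i]-[e_i]$ of $\beta$ at a cost of
$O(\eps^2)|X_i|^2$. By \eqref{eq:frame},
\[
\beta(h)=t|X_i'|^2+\sum_{j\le n}(X_i'\cdot o_j)^2-\sum_{j\le n}(X_i'\cdot e_j)^2
+O(\eps)|X_i|^2,
\]
and the two sums are equal. Now \eqref{eq:sizes} gives $Q_i=O(\eps)|X_i|^2$.

\emph{The term $Q_\alpha$ of a planar row.} The summands
$\pm|w'|(Y_\alpha\cdot\hat w')^2/s$ vanish for $w'\in F$. For $w'=w_j,e_j$
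with $j\le n$ they total $O(\eps^2)|Y_\alpha|^2$, because
\[
\sum_{j\le n}(Y_\alpha\cdot w_j)^2=a^2|Y_\alpha|^2,\qquad
\sum_{j\le n}(Y_\alpha\cdot e_j)^2=|Y_\alpha|^2,
\]
and $a,\rho,s$ are all $1+O(\eps^2)$. With $v=\hat z_\alpha$, the same vectors
contribute
\[
n\Big(\sqrt{\rho^2-\eps^2((u+\eps y)\cdot v)^2}-\sqrt{1-\eps^2(u\cdot v)^2}\Big)
=t-\eps(u\cdot v)(y\cdot v)+O(\eps^2)
\]
to $\sum\pm|w'|s$. The vectors in $F$ contribute
$\mu(\sin\angle(z_\alpha,\cdot))$. Since $1/|z_\alpha|=O(1/\eps)$, we conclude
that $Q_\alpha=(D_\alpha+O(\eps))|Y_\alpha|^2$.

Adding these estimates yields
\begin{equation}\label{eq:H}
H[X]=\frac\pi2|\Sigma|^2+H_0[X]
+O(\eps)\Big(\|X\|^2+|\Sigma|\sum_\alpha|Y_\alpha|\Big),
\end{equation}
where
\begin{align*}
H_0[X]={}&\frac\pi2\sum_i|X_i|^2+\sum_{i,j}x_{ij}x_{ji}-2\sum_ix_{ii}^2
+2\sum_{i,\alpha}(X_i\cdot\hat z_\alpha)(Y_\alpha\cdot o_i)\\
&+\sum_{\alpha,\alpha'}\Big(\frac\pi2-\angle(z_\alpha,z_{\alpha'})\Big)
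Y_\alpha\cdot Y_{\alpha'}+\sum_\alpha D_\alpha|Y_\alpha|^2.
\end{align*}
By Lemma~\ref{lem:D}, $H_0[X]=O(\|X\|^2)$.

\subsection{Reading off the eigenvalues}

All the maps below commute with $\Delta S_n$, so each comparison of spectra
holds separately on the three summands of $T^\perp$.

Let $\Pi$ be the orthogonal projection of $T^\perp$ that replaces each row by
the mean of all rows. Then $|\Sigma|^2=k\|\Pi X\|^2$, and \eqref{eq:H} gives
$H=\frac\pi2k\,\Pi+O(1)$. Write $X=X^0+X^1$ with $X^1=\Pi X$. The cross term
of $H[X]$ is $O(\|X^0\|\|X^1\|)$. Its size is thus at most
$k\|X^1\|^2+O(1/k)\|X^0\|^2$, and the same holds with $X^0$ and $X^1$
exchanged. Because $1<\pi/2$, the min--max principle shows that deleting the
cross term moves every eigenvalue by $O(1/k)$; use the first bound for the
small eigenvalues and the second for the large ones. We may therefore treat
the image and the kernel of $\Pi$ separately.

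The image has dimension $n-1$ and consists of the matrices whose rows all
equal one vector $Y\perp F$. There $\sum_{i,j}x_{ij}x_{ji}=0$, so
$H_0[X]=\frac\pi2\|X\|^2+O(|Y|^2)$. Since $\|X\|^2=k|Y|^2$, \eqref{eq:H} gives
the eigenvalue $\frac\pi2(k+1)+O(\eps)$.

On the kernel, the mean of the bulk rows is $-\frac1n\sum_\alpha Y_\alpha$.
Subtracting it from each bulk row changes $X$ by $O(\eps)\|X\|$, and maps the
kernel isomorphically onto
\[
Z=\Big\{X\in T^\perp:\ \sum_iX_i=0\Big\}.
\]
Up to $O(\eps)$, the remaining eigenvalues are therefore those of $H_0$ on
$Z$.

For $X\in Z$, let $V_i$ be the projection of $X_i$ to $F$, and put
\[
\tilde x_{ij}=(X_i-V_i)\cdot o_j,\qquad \xi_i=(Y_\alpha\cdot o_i)_\alpha.
\]
These coordinates are isometric. Their only constraints are that
$\sum_i(V_i,\xi_i)=0$ and that $\tilde x$ has zero trace, row sums and column
sums. Since $x_{ij}=\tilde x_{ij}+\eps\,V_i\cdot u$, the constraints give
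$\sum x_{ij}x_{ji}=\sum\tilde x_{ij}\tilde x_{ji}$. Hence
\[
H_0[X]=\Big(\frac\pi2\|\tilde x\|^2+\sum_{i,j}\tilde x_{ij}\tilde x_{ji}
-2\sum_i\tilde x_{ii}^2\Big)+\sum_iM(V_i,\xi_i)+O(\eps)\|X\|^2.
\]
Under the constraint, $\sum_iM(V_i,\xi_i)$ is an orthogonal sum of $n-1$
copies of $M$. The form in parentheses has $\fx$ and $\fy$ as eigenspaces,
with eigenvalues $\frac\pi2-1$ and $\frac\pi2+1$. Their orthogonal complement
among the admissible $\tilde x$ has dimension $n-1$ and consists of the
matrices
\[
\operatorname{diag}(\zeta)-\frac1n\big[\zeta_i+\zeta_j\big]_{i,j},\qquad
\sum_i\zeta_i=0.
\]
Each is within $O(\eps)|\zeta|$ of a diagonal matrix, so the eigenvalue there
is $\frac\pi2-1+O(\eps)$. Dividing by $2\pi$ gives the list in
Theorem~\ref{thm:spectrum}. \qed

\end{document}
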